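\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Quenched diffusion approximations for $\mathrm{Cox}/G_t/\infty$ queues]{An Exact Criterion for the Quenched Diffusion Approximation of $\mathrm{Cox}/G_t/\infty$ Queues in a Rapidly Mixing Environment}
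\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Infinite server queue, random environment, quenched limit, metric entropy.}
\subjclass[2020]{60K25, 60K37, 60F17, 60G15}

\begin{document}

\begin{abstract}
We consider an infinite server queue fed by a Cox process of intensity $n_\ep\la(s)\psi(Z_{s/\ep})$, with $\la$ and $\psi$ bounded. The service law may depend on the arrival time in any measurable way. For smooth data and $n_\ep=\ep^{-\beta}$, Liu, Honnappa, Tindel and Yip proved a quenched functional central limit theorem (FCLT) when $\beta<1$ and made a conjecture for $\beta=1$. For rapidly mixing environments, and under a monotonicity condition on $n_\ep$, we prove that the quenched FCLT holds if and only if $n_\ep\ep\,(\log\log(1/\ep)+\cE(\ep)^2)\to0$. Here $\cE$ is an entropy integral determined by $\la$ and the service laws. For smooth data the condition reads $n_\ep\ep\log\log(1/\ep)\to0$, and it holds for all data exactly when $n_\ep\ep\log(1/\ep)$ is bounded. We also settle the conjecture under its authors' hypotheses: it is false for every deterministic centering and true when the quenched process is centered at its conditional mean. Finally, under an FCLT and a moment bound for the environment, we obtain the annealed FCLT in all regimes for measurable data. This corrects the supercritical covariance stated in the earlier work.
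\end{abstract}

\maketitle

\section{Introduction}

The traffic offered to a large service system often carries a random component that varies much faster than the daily cycle. Liu, Honnappa, Tindel and Yip \cite{LHTY} model this by a $\mathrm{Cox}/G_t/\infty$ queue with arrival intensity $n_\ep\la(s)\psi(Z_{s/\ep})$, where $Z$ is an ergodic environment and $n_\ep=\ep^{-\beta}$. They center the number in system at its fluid limit and divide by $\sqrt{n_\ep}$, obtaining a process $G^\ep$. They then ask whether $G^\ep$ has a Gaussian limit for almost every path of $Z$ (the \emph{quenched} question) or after averaging over $Z$ (the \emph{annealed} question).

Their main quenched result \cite[Theorem 3.6]{LHTY} gives a Gaussian limit $\bar G$ when $\beta<1$. It requires $\la$ to be Lipschitz and the service laws to have Pareto-like densities that vary smoothly with the arrival time. For $\beta=1$ they conjecture that quenched and annealed limits both exist and are different.

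We determine the range of validity of the quenched theorem, with no regularity assumption on the service laws. Put $\rho_\ep=n_\ep\ep$. Our contributions are as follows.

\begin{enumerate}
\item \emph{An exact criterion.} Let the environment be rapidly mixing (Hypothesis~\ref{h:mix}), and let $\rho_\ep\log(1/\ep)$ be bounded or monotone. Then the quenched FCLT holds almost surely if
\[
\rho_\ep\big(\log\log(1/\ep)+\cE(\ep)^2\big)\longrightarrow0 ,
\]
and otherwise there is almost surely no quenched limit. The entropy integral $\cE(\ep)$ does not depend on the environment.

\item \emph{Sharp thresholds.} In the same setting, the criterion becomes $\rho_\ep\log\log(1/\ep)\to0$ for the service laws of \cite{LHTY}. It holds for all $\la$ and all service laws if and only if $\rho_\ep\log(1/\ep)$ is bounded. Every power of $\log(1/\ep)$ with exponent in $(0,1)$ is the threshold of some continuously varying mixture of two Pareto laws.

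\item \emph{The critical conjecture.} Under the hypotheses of \cite{LHTY}, including their FCLT for the environment, no deterministic centering gives a quenched CLT at $\beta=1$. Almost surely, every shift of $\bar G$ by a continuous function vanishing at $0$ is a subsequential quenched limit. Centering at the conditional mean does give a quenched FCLT, for every $n_\ep\to\infty$ and all service laws, as soon as the time averages of $\psi(Z)$ converge.

\item \emph{Annealed limits.} Under an FCLT and a moment bound for the environment, the annealed FCLT holds in all regimes for all service laws. The environment contributes a Wiener integral $H$. Its covariance differs from the one in \cite[Theorem 4.10]{LHTY}, and it is not superdiffusive (Remark~\ref{r:corr}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Regime & Quenched & Annealed\\
\hline
$\rho_\ep\log(1/\ep)$ bounded (includes $\beta<1$) & $\bar G$ & $\bar G$\\
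$\rho_\ep\to0$, $\rho_\ep\log(1/\ep)\uparrow\infty$ & $\bar G$ iff \eqref{e:crit} holds & $\bar G$\\
$\rho_\ep=1$ ($\beta=1$) & no limit & $\bar G+H$\\
$\rho_\ep\to\infty$ (includes $\beta>1$) & no limit & $H$\\
\hline
\end{tabular}
\medskip
\caption{Limits of $G^\ep$ (of $G^\ep/\sqrt{\rho_\ep}$ in the last row) under Hypothesis~\ref{h:mix}, for arbitrary service laws.}
\end{table}

The main issue is the almost sure size of the conditional mean. A change of $\ep$ dilates the weight against which the environment is integrated. If this weight is rough, nearby values of $\ep$ give substantially different integrals, and the environment has many more chances to produce a large one. The quantity $\cE$ counts these chances. We average the weight over a short range of dilations. On a very short range this hardly changes the integral, which leads to an upper bound. On a longer range it allows us to replace the environment by white noise, which leads to a lower bound. Both ranges are powers of $\ep$, and this is why the bounds match.

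\subsection{Literature Survey}
The model was introduced in \cite{LHTY0}. Its fluctuations, and the decomposition \eqref{e:dec} that we use, come from \cite{LHTY}.

On the annealed side, the three regimes, including the critical one, are known for exponential service. See \cite{ABMTT,BDM} for Markov modulation and \cite{HvLM} for independently resampled rates. General theorems derive an FCLT for the queue from an FCLT for the arrivals. Pang and Whitt \cite{PW} treat i.i.d.\ service times, and Pang and Zhou \cite{PZ} treat arrival dependent service laws under regularity conditions. We therefore claim no novelty for the form of the annealed limit for smooth data. What our annealed theorem adds is the case of measurable data.

On the quenched side, \cite{LHTY} is the closest work that we know. The need for a random centering \cite{Gol,Pet} and the absence of quenched limits \cite{PeZe} are familiar for random walks in random environment. Sufficient conditions for weighted sums to obey a law of the iterated logarithm are given in \cite{Gap,LW,Sta}. Here we must also handle weights for which that law fails. We rely on the Dudley--Fernique theory of stationary Gaussian processes \cite{LT}, in the spirit of the work of Marcus and Pisier on random Fourier series \cite{MP}. Our examples use Rudin--Shapiro polynomials \cite{Rud}.

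\smallskip
\paragraph{\bf Notations}
Constants $c,C>0$ are deterministic and may depend on the model and on the law of the environment. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The uniform norm is $\|\cdot\|$ and the norm of $L^2(\R_+)$ is $\|\cdot\|_2$. We let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at $0$, and $\ell(\ep)=\log(1/\ep)$. For $F\subset L^2(\R_+)$, $\cN(F,r)$ is the least number of closed balls of radius $r$, centered in $F$, that cover $F$.

\section{Settings and Results}

We write $\Pbf$ for the law of the environment $Z$, $\PP_Z$ for the conditional probability given $Z$, and $\PP$ for the annealed probability. We work on $[0,1]$. A linear change of time reduces any bounded horizon to this one.

The arrows $\Longrightarrow_{\PP_Z}$ and $\Longrightarrow_{\PP}$ denote convergence in law to a tight limit in $\ell^\infty[0,1]$, in the sense of \cite[Section 1.5]{VW}. For c\`adl\`ag processes this implies Skorokhod convergence, and it is equivalent to it when the limit is continuous.

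\subsection{Assumptions}
Throughout, $Z$ is a jointly measurable process, $\psi\ge0$ is bounded and measurable, $\bar\psi>0$ is a constant, and $n_\ep\to\infty$ as $\ep\to0$.

\begin{definition}
A \emph{model} is a pair $(\la,\nu)$, where $\la:[0,1]\to\R_+$ is bounded, measurable and not a.e.\ zero, and $\nu$ is a probability kernel from $[0,1]$ to $(0,\infty)$. Put $F_s(r)=\nu(s,(0,r])$, with $F_s(r)=0$ for $r\le0$, and $\bar F_s=1-F_s$. The model is \emph{regular} if $\la$ is positive and Lipschitz and, for some $L$,
\[
|F_s(r)-F_{s'}(r)|\le L|s-s'|\qquad\text{for all }s,s',r .
\]
\end{definition}

The models of \cite{LHTY} are regular. Indeed, their Hypothesis 2.5 bounds the $s$-derivative of the service density from above by an integrable function, so $\nu(s,\cdot)$ is Lipschitz in total variation.

Under $\PP_Z$, the pairs (arrival time, service time) form a Poisson random measure $M^\ep$ with mean $n_\ep\la(s)\psi(Z_{s/\ep})\,\dd s\,\nu(s,\dd r)$. The number in system is
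\[
N^\ep(t)=M^\ep(\mathcal A_t),\qquad \mathcal A_t=\{(s,r):s\le t<s+r\}.
\]

To describe the environment, put
\[
\xi_u=\psi(Z_u)-\bar\psi,\qquad S(u)=\int_0^u\xi_r\,\dd r,\qquad Y^\ep(t)=\sqrt\ep\,S(t/\ep).
\]
For a bounded measurable $f$ with bounded support we write $\xi(f)=\int_0^\infty f(u)\xi_u\,\dd u$. If $W$ is a standard Brownian motion, $W(f)=\int f\,\dd W$. Each result below says which of the following hypotheses it uses.

\begin{hypothesis}[Averaging]\label{h:erg}
$\Pbf$-almost surely, $S(u)/u\to0$ as $u\to\infty$.
\end{hypothesis}

\begin{hypothesis}[FCLT]\label{h:clt}
For some $\sigma>0$, $Y^\ep$ converges in law to $\sigma W$ in $C(\R_+)$.
\end{hypothesis}

\begin{hypothesis}[Moment bound]\label{h:mom}
There are $p>2$ and $K$ such that $(\Ebf|\xi(f)|^p)^{1/p}\le K\|f\|_2$ for all $f$.
\end{hypothesis}

\begin{hypothesis}[Rapid mixing]\label{h:mix}
There are $K,\sigma>0$ and $\kappa\in(0,\frac12)$ such that:
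\begin{enumerate}
\item[(a)] $\Pbf(|\xi(f)|>x\|f\|_2)\le2e^{-x^2/K}$ for all $f$ and all $x>0$;
\item[(b)] $\Ebf|\xi_{u+r}-\xi_u|\le Kr^\kappa$ for all $u,r\ge0$;
\item[(c)] on an extension of the probability space there is a Brownian motion $W$ such that $S(u)-\sigma W(u)=O(u^{1/2-\kappa})$ almost surely as $u\to\infty$.
\end{enumerate}
\end{hypothesis}

Hypothesis~\ref{h:erg} is weaker than \cite[Hypothesis 2.1]{LHTY}, and Hypothesis~\ref{h:clt} is contained in \cite[Hypothesis 2.8]{LHTY}. Hypothesis~\ref{h:mix} implies the other three. It is not assumed in \cite{LHTY}.

\begin{remark}
Hypothesis~\ref{h:mix} holds for a stationary irreducible finite Markov chain, and for a stationary Ornstein--Uhlenbeck process with $\psi$ Lipschitz. Here $\bar\psi=\Ebf\psi(Z_0)$, and we require the asymptotic variance $\sigma^2$ to be positive. In both cases (b) is immediate. Part (c) follows from the almost sure invariance principle for bounded stationary sequences with exponential strong mixing \cite[Theorem 4]{KP}, applied to $S(k+1)-S(k)$.

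For (a) in the first case, consider the martingale $\Ebf[\xi(f)\mid Z_u,u\le k]$, $k\ge0$, with its initial value counted as the $0$th increment. The $k$th increment is bounded by $C\int_{(k-1)^+}^\infty|f(u)|e^{-c(u-k)}\dd u$. The squares of these bounds sum to at most $C\|f\|_2^2$, so Azuma's inequality applies. In the second case $\xi(f)$ is a $C\|f\|_2$-Lipschitz function of the path in $L^2$, and the covariance operator of $Z$ is bounded on $L^2(\R_+)$. So (a) is the Gaussian concentration inequality.
\end{remark}

\subsection{Regimes for the Rescaled Queue}
For $t\in[0,1]$ define a function on $\R_+$ by
\[
h_t(s)=\la(s)\bar F_s(t-s)\one_{[0,t]}(s).
\]
Service times are positive, so $\int_0^1\!\int h_t(s)\,\dd s\,\dd t>0$ and some $h_t$ is nonzero in $L^2$. Put
\begin{gather*}
G^\ep(t)=\frac{N^\ep(t)-n_\ep\bar\psi\int h_t}{\sqrt{n_\ep}},\qquad
X^\ep(t)=\frac{N^\ep(t)-\E_ZN^\ep(t)}{\sqrt{n_\ep}},\\
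H^\ep(t)=\frac1{\sqrt\ep}\int_0^1h_t(s)\,\xi_{s/\ep}\,\dd s .
\end{gather*}
With $\rho_\ep=n_\ep\ep$ we have
\begin{equation}\label{e:dec}
G^\ep=X^\ep+\sqrt{\rho_\ep}\,H^\ep .
\end{equation}
When $\rho_\ep\to\rho\in[0,\infty]$ we also use
\[
\widehat G^\ep=\frac{G^\ep}{\sqrt{1+\rho_\ep}}=a_\ep X^\ep+b_\ep H^\ep,\qquad a_\ep=\frac1{\sqrt{1+\rho_\ep}}\to a,\qquad b_\ep=\sqrt{1-a_\ep^2}\to b .
\]
The cases $\rho=0$, $\rho=1$ and $\rho=\infty$ contain the cases $\beta<1$, $\beta=1$ and $\beta>1$.

The limits are built from two centered Gaussian processes $\bar G$ and $H$. For $s\le t$,
\begin{equation}\label{e:cov}
\E[\bar G(s)\bar G(t)]=\bar\psi\int_0^sh_t(u)\,\dd u,\qquad
\E[H(s)H(t)]=\sigma^2\int_0^sh_s(u)h_t(u)\,\dd u .
\end{equation}
Thus $H(t)=\sigma W(h_t)$. The proofs below show that both have c\`adl\`ag versions.

To treat all models at once we measure time by the increasing c\`adl\`ag function
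\[
\theta(t)=t+\int_0^1q_t(s)\,\dd s\le 2,\qquad q_t(s)=F_s(t-s).
\]
We have $h_t=\la(\one_{[0,t]}-q_t)$, and both terms in the bracket increase with $t$. Hence
\begin{equation}\label{e:theta}
\|h_t-h_s\|_2^2\le\|\la\|^2\,|\theta(t)-\theta(s)| .
\end{equation}
Let $\osc_\delta(x)=\sup\{|x(t)-x(s)|:|\theta(t)-\theta(s)|<\delta\}$. By \cite[Theorems 1.5.4 and 1.5.7]{VW}, processes $V^\ep$ converge in law if their finite dimensional distributions converge and
\begin{equation}\label{e:tight}
\lim_{\delta\to0}\limsup_{\ep\to0}P(\osc_\delta(V^\ep)>\eta)=0\qquad\text{for all }\eta>0 .
\end{equation}
The limit is then uniformly continuous for $|\theta(t)-\theta(s)|$, and hence c\`adl\`ag.

\subsection{Outline of Main Results}
\begin{enumerate}
\item Quenched analysis (Section~\ref{s:q}):
\begin{enumerate}
\item FCLT around the conditional mean, in all regimes: Theorem~\ref{t:X};
\item regular models and the critical case: Theorem~\ref{t:reg};
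\item the exact criterion, which is our main result: Theorem~\ref{t:main};
\item sharp thresholds: Theorem~\ref{t:thr}.
\end{enumerate}
\item Annealed analysis (Section~\ref{s:a}): FCLT in all regimes, Theorem~\ref{t:ann}.
\end{enumerate}

\section{Quenched Analysis}\label{s:q}

\subsection{Central Limit Theorem: Centering at the Conditional Mean}

\begin{theorem}\label{t:X}
Take any model, and fix a path of $Z$ such that $S(u)/u\to0$.
\begin{enumerate}
\item[(i)] $X^\ep\Longrightarrow_{\PP_Z}\bar G$.
\item[(ii)] Let $\ep\to0$ along a sequence. Let $\alpha_\ep\to\alpha$ be real numbers and $f_\ep$ c\`adl\`ag functions, nonrandom under $\PP_Z$. Then $\alpha_\ep X^\ep+f_\ep$ converges in law under $\PP_Z$ if and only if $f_\ep$ converges uniformly. The limit is $\alpha\bar G+\lim f_\ep$. The same holds for the values at one fixed time.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Finite dimensional convergence.}
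We have
\begin{equation}\label{e:weak}
\int_0^1g(s)\psi(Z_{s/\ep})\,\dd s\longrightarrow\bar\psi\int_0^1g(s)\,\dd s
\end{equation}
for step functions $g$. Since $\psi$ is bounded, this extends to all $g\in L^1$. Let $\varphi=\sum_jc_j\one_{\mathcal A_{t_j}}$ be a finite sum and $g(s)=\la(s)\int\varphi(s,r)^2\nu(s,\dd r)$. The exponential formula for Poisson measures and Taylor's formula give
\begin{equation}\label{e:cf}
\E_Z\,e^{i\sum_jc_jX^\ep(t_j)}=\exp\Big(-\frac12\int_0^1g(s)\psi(Z_{s/\ep})\,\dd s+O(n_\ep^{-1/2})\Big),
\end{equation}
with an error that is uniform in $Z$. By \eqref{e:cov}, $\bar\psi\int g$ is the variance of $\sum_jc_j\bar G(t_j)$.

\emph{Step 2: Tightness.}
The process $N^\ep$ is the number of arrivals minus the number of departures. Under $\PP_Z$ each of these two counting processes has independent Poisson increments. Their mean functions have the form $n_\ep m$, where $m(0)=0$ and $|m(t)-m(s)|\le C_1|\theta(t)-\theta(s)|$ with $C_1=\|\la\|\|\psi\|$.

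Let $\Pi$ be a unit Poisson process and $\Pi_n(x)=n^{-1/2}(\Pi(nx)-nx)$. After centering and scaling, each counting process has the law of $\Pi_{n_\ep}\circ m$. Therefore, for every path of $Z$,
\begin{equation}\label{e:osc}
\PP_Z(\osc_\delta(X^\ep)>2\eta)\le2P\Big(\sup_{x,y\le2C_1,\ |x-y|\le C_1\delta}|\Pi_{n_\ep}(x)-\Pi_{n_\ep}(y)|>\eta\Big).
\end{equation}
Donsker's theorem for $\Pi$ now gives \eqref{e:tight}, which proves (i).

\emph{Step 3: Shifts.}
If $f_\ep$ converges, apply Slutsky's lemma. Conversely, suppose that $\alpha_\ep X^\ep+f_\ep$ converges in law. Then $f_\ep$ is a difference of two asymptotically tight sequences. Being nonrandom, it is relatively compact. If $f$ is a limit point, the limit law is that of $\alpha\bar G+f$, whose mean function is $f$. So the limit point is unique. The argument at a fixed time is the same.
\end{proof}

By \eqref{e:dec}, for a path as in Theorem~\ref{t:X},
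\begin{equation}\label{e:red}
G^\ep\Longrightarrow_{\PP_Z}\bar G\quad\text{if and only if}\quad\sqrt{\rho_\ep}\,\|H^\ep\|\to0 .
\end{equation}

\subsection{Regular Models and the Critical Case}
In a regular model, $H^\ep$ and $Y^\ep$ determine each other continuously.

\begin{lemma}\label{l:Phi}
In a regular model the functions $h_t$ have uniformly bounded variation, and $h_t\ne0$ in $L^2$ for $t>0$. There is a bounded linear bijection $\Phi:C_0\to C_0$, with bounded inverse, such that $\Phi y(t)=\int_0^th_t\,\dd y$. In particular $H^\ep=\Phi Y^\ep$ and $H=\Phi(\sigma W)$.
\end{lemma}

\begin{proof}
For $s<s'\le t$ we have $q_t(s')-q_t(s)\le L(s'-s)$, and $q_t(t)=0$. So the variation of $q_t$ on $[u,t]$ is at most $q_t(u)+2L(t-u)$. By Dini's theorem there is $\delta>0$ with $\sup_sF_s(\delta)+2L\delta\le\frac14$. Thus $q_t$ has variation at most $\frac14$ on $[(t-\delta)^+,t]$, and at most $1+2L$ on $[0,t]$. This proves the first sentence.

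For $x\in C_0$ define the Riemann--Stieltjes integral
\[
Qx(t)=\int_0^tq_t\,\dd x=-\int_0^tx\,\dd q_t .
\]
Then $\|Qx\|\le(1+2L)\|x\|$. If $x$ is $C^1$, then $Qx(t)=\int_0^tF_{t-r}(r)x'(t-r)\,\dd r$ is continuous in $t$. By density, $Q$ maps $C_0$ to $C_0$. In the equivalent norm $\sup_te^{-kt}|x(t)|$, the norm of $Q$ is at most $\frac14+e^{-k\delta}(1+2L)$. This is less than $1$ for large $k$, so $I-Q$ is invertible.

The map $y\mapsto\int_0^\cdot\la\,\dd y$ is bounded on $C_0$, with bounded inverse $x\mapsto\int_0^\cdot\la^{-1}\dd x$. Following it by $I-Q$ gives $\Phi$.
\end{proof}

The proof also shows that $\theta$ is continuous in a regular model. The jumps of $G^\ep$ then have size at most $n_\ep^{-1/2}$, so any Skorokhod limit is continuous. The next theorem therefore holds equally in the Skorokhod topology.

\begin{theorem}\label{t:reg}
Let the model be regular and assume Hypothesis~\ref{h:erg}.
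\begin{enumerate}
\item[(i)] For almost every path of $Z$, $G^\ep\Longrightarrow_{\PP_Z}\bar G$ if and only if
\[
\ep\sqrt{n_\ep}\,\sup_{u\le1/\ep}|S(u)|\to0 .
\]
\end{enumerate}
Assume also Hypothesis~\ref{h:clt}, and let $\rho_\ep\to\rho\in(0,\infty]$.
\begin{enumerate}
\item[(ii)] $\Pbf$-almost surely, the subsequential limits in law of $\widehat G^\ep$ under $\PP_Z$ are exactly the processes $a\bar G+f$ with $f\in C_0$.
\item[(iii)] Fix $t\in(0,1]$ and deterministic numbers $c_\ep$. Then $\Pbf$-almost surely, $\widehat G^\ep(t)-c_\ep$ has no limit in law under $\PP_Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{l:Phi}, $\|H^\ep\|\asymp\sup_{t\le1}|Y^\ep(t)|$. Now use \eqref{e:red}.

(ii) By Theorem~\ref{t:X}(ii) and Lemma~\ref{l:Phi}, and since $b>0$, it suffices to show that almost surely every element of $C_0$ is a limit point of $Y^\ep|_{[0,1]}$.

Let $\Theta y(t)=e^{-1/2}y(et)$, so that $Y^{\ep/e}=\Theta Y^\ep$. The map $\Theta$ preserves the law of $\sigma W$. It is mixing, because the covariance of $W(s)$ and $\Theta^jW(t)$ tends to $0$ as $j\to\infty$. For a nonempty open set $O\subset C_0$, let $O^*$ be the set of continuous paths $y$ starting at $0$ such that $\Theta^jy|_{[0,1]}\in O$ for some $j\ge0$. This set is open. It contains $\sigma W$ almost surely, by ergodicity and because Wiener measure has full support. The portmanteau theorem gives
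\[
\Pbf\big(Y^{e^{-j}}|_{[0,1]}\in O\text{ for some }j\ge m\big)=\Pbf(Y^{e^{-m}}\in O^*)\longrightarrow1 .
\]
These events decrease in $m$, so each has probability one. Let $O$ run through a countable base.

(iii) Put $\ep_j=e^{-j}$ and $D_j=b_{\ep_j}H^{\ep_j}(t)-b_{\ep_{j+1}}H^{\ep_{j+1}}(t)$. Since $H^{\ep_{j+1}}=\Phi\Theta Y^{\ep_j}$, the variables $D_j$ converge in law to
\[
b\sigma W\big(h_t-e^{-1/2}h_t(\cdot/e)\big).
\]
The function inside has integral $(1-e^{1/2})\int h_t\ne0$, so this Gaussian law is nondegenerate. Hence $\limsup_j\sup_x\Pbf(|D_j-x|\le\eta)\le C\eta$ for every $\eta>0$. It follows that the event $\{D_j-c_{\ep_j}+c_{\ep_{j+1}}\to0\}$ has probability zero. By Theorem~\ref{t:X}(ii), a quenched limit for $\widehat G^\ep(t)-c_\ep$ forces this event.
\end{proof}

\begin{remark}
For $n_\ep=\ep^{-\beta}$ with $0<\beta<2$, the condition in (i) is $S(u)=o(u^{1-\beta/2})$. For $\beta<1$ this follows from \cite[Hypothesis 2.1]{LHTY}, so (i) contains \cite[Theorem 3.6]{LHTY}.

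At $\beta=1$, part (iii) refutes the conjectured quenched CLT for every deterministic centering. If the quenched process is centered at its conditional mean, the conjecture is true. The quenched limit is $\bar G$ by Theorem~\ref{t:X}, while the annealed limit of $G^\ep$ is $\bar G+H$ by Theorem~\ref{t:ann}.
\end{remark}

\subsection{Central Limit Theorem: The Exact Criterion}
We return to arbitrary models. Consider the strongly continuous unitary group of dilations of $L^2(\R_+)$, and its averages:
\[
U_vf(s)=e^{-v/2}f(e^{-v}s),\qquad A_\delta f=\frac1\delta\int_0^\delta U_vf\,\dd v\qquad(0<\delta\le1).
\]
A change of variables gives
\begin{equation}\label{e:HU}
H^{e^{-v}}(t)=\xi(U_vh_t),\qquad \frac1\delta\int_v^{v+\delta}H^{e^{-x}}(t)\,\dd x=\xi(U_vA_\delta h_t).
\end{equation}
Each $A_\delta$ is a contraction that commutes with $U_v$, and
\begin{equation}\label{e:lip}
\|U_vA_\delta f-U_{v'}A_\delta f\|_2\le2\delta^{-1}|v-v'|\,\|f\|_2 .
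\end{equation}

\begin{definition}
Let $O(f)=\{U_vf:0\le v\le1\}$ and $\cJ(f)=\int_0^\infty\sqrt{\log\cN(O(f),r)}\,\dd r$. The \emph{dilation entropy} of the model at scale $\ep$ is
\[
\cE(\ep)=\sup_{t\in[0,1]}\cJ(A_\ep h_t).
\]
We put $\cR(\ep)=\log\log(1/\ep)+\cE(\ep)^2$.
\end{definition}

We need one condition on the traffic scale:
\begin{equation}\label{e:mono}
\text{for small $\ep$, the function $\rho_\ep\ell(\ep)$ is bounded, or is nondecreasing as $\ep\downarrow0$.}
\end{equation}
It holds whenever $n_\ep$ is a product of powers of $\ep$, $\ell(\ep)$ and $\log\ell(\ep)$.

\begin{theorem}[Exact criterion]\label{t:main}
Assume Hypothesis~\ref{h:mix} and \eqref{e:mono}, and take any model. If
\begin{equation}\label{e:crit}
\lim_{\ep\to0}\,n_\ep\ep\,\big(\log\log(1/\ep)+\cE(\ep)^2\big)=0,
\end{equation}
then $G^\ep\Longrightarrow_{\PP_Z}\bar G$, $\Pbf$-almost surely. If \eqref{e:crit} fails, then $\Pbf$-almost surely $G^\ep$ has no limit in law under $\PP_Z$.
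\end{theorem}

The proof uses a deterministic estimate for $\cE$ and two bounds for $H^\ep$. Put
\[
\omega(\delta)=\sup_t\sup_{0\le v\le\delta}\|U_vh_t-h_t\|_2 .
\]

\begin{lemma}\label{l:E}
For every model, $\cE(\ep)$ is finite and $\cE(\ep)^2=o(\ell(\ep))$. If $\omega(\delta)\lesssim\ell(\delta)^{-\gamma}$ for $\delta\le\frac12$, then for small $\ep$
\[
\cE(\ep)\lesssim
\begin{cases}
\ell(\ep)^{1/2-\gamma},&0<\gamma<\frac12,\\
\log\ell(\ep),&\gamma=\frac12,\\
1,&\gamma>\frac12 .
\end{cases}
\]
In a regular model $\cE$ is bounded.
\end{lemma}

\begin{proof}
Let $\cN_\ep(r)=\sup_t\cN(O(A_\ep h_t),r)$. This equals $1$ for $r\ge2\|\la\|$. By \eqref{e:lip}, and because $A_\ep$ is a contraction,
\begin{equation}\label{e:two}
\cN_\ep(r)\le1+\frac C{\ep r},\qquad\text{and}\qquad\cN_\ep(r)\le1+\frac1\delta\quad\text{if }\omega(\delta)\le r .
\end{equation}
The family $\{h_t\}$ is totally bounded by \eqref{e:theta}, so $\omega(\delta)\to0$ as $\delta\to0$. By the second bound in \eqref{e:two}, $(\log\cN_\ep(r)/\ell(\ep))^{1/2}\to0$ for each $r>0$. The first bound supplies an integrable majorant. Dominated convergence proves the first claim.

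If $\omega(\delta)\lesssim\ell(\delta)^{-\gamma}$, the second bound gives $\log\cN_\ep(r)\lesssim r^{-1/\gamma}$. Use it above $r_0=\ell(\ep)^{-\gamma}$, and use the first bound below $r_0$. This gives
\[
\cE(\ep)\lesssim r_0\sqrt{\ell(\ep)}+\int_{r_0}^{2\|\la\|}r^{-1/(2\gamma)}\,\dd r ,
\]
and the three estimates follow.

Finally, if $f$ vanishes off $[0,1]$ and has total variation $V$, then $\int|f(e^{-v}s)-f(s)|\,\dd s\le(e^v-1)V$. By Lemma~\ref{l:Phi}, a regular model therefore has $\omega(\delta)\lesssim\sqrt\delta$.
\end{proof}

The next two propositions are proved in Appendices~\ref{a:up} and~\ref{a:low}. Both hold for every model.

\begin{proposition}[Upper bound]\label{p:up}
Assume Hypothesis~\ref{h:mix}(a),(b), and let $B=2+2/\kappa$. Almost surely, for all large integers $m$,
\[
\sup_{m\le v\le m+1}\|H^{e^{-v}}\|^2\le C\,\cR(e^{-Bm}).
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{p:low}
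Assume Hypothesis~\ref{h:mix}(c), and let $B=2+2/\kappa$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, as $\delta\to0$,
\[
\Pbf\Big(\sup_{\delta^B\le\ep\le\delta}\|H^\ep\|^2\ge c\,\cR(\delta)\Big)\longrightarrow1 .
\]
\item[(ii)] If $h_t\ne0$ in $L^2$, then almost surely $H^\ep(t)$ takes both signs for arbitrarily small $\ep$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose first that $\rho_\ep\ell(\ep)$ is bounded. Lemma~\ref{l:E} gives $\cR=o(\ell)$, so \eqref{e:crit} holds. Proposition~\ref{p:up} gives $\|H^\ep\|^2=o(\ell(\ep))$ almost surely, and \eqref{e:red} applies.

Suppose now that $\rho_\ep\ell(\ep)$ is nondecreasing as $\ep\downarrow0$. Then, for small $\delta$,
\begin{equation}\label{e:slow}
\rho_\ep\ge\rho_\delta/B\qquad\text{whenever }\delta^B\le\ep\le\delta .
\end{equation}
In particular $\rho_{e^{-v}}\le B\rho_{e^{-Bm}}$ for $m\le v\le m+1$. If \eqref{e:crit} holds, Proposition~\ref{p:up} shows that almost surely, for large $m$,
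\[
\sup_{m\le v\le m+1}\rho_{e^{-v}}\|H^{e^{-v}}\|^2\le CB\,\rho_{e^{-Bm}}\cR(e^{-Bm})\longrightarrow0 .
\]
Again \eqref{e:red} applies.

If \eqref{e:crit} fails, take $\eta>0$ and $\delta_j\to0$ with $\rho_{\delta_j}\cR(\delta_j)\ge\eta$. The events in Proposition~\ref{p:low}(i) with $\delta=\delta_j$ have probability tending to one, so almost surely infinitely many of them occur. By \eqref{e:slow},
\begin{equation}\label{e:notzero}
\limsup_{\ep\to0}\rho_\ep\|H^\ep\|^2\ge c\eta/B\qquad\text{almost surely.}
\end{equation}
Fix a path that satisfies $S(u)/u\to0$, \eqref{e:notzero}, and Proposition~\ref{p:low}(ii) for all rational $t$. Suppose that $G^\ep$ has a limit under $\PP_Z$. By Theorem~\ref{t:X}(ii), $\sqrt{\rho_\ep}H^\ep$ converges uniformly to a c\`adl\`ag function $f$. At a rational $t$, $H^\ep(t)$ either vanishes for all $\ep$ or keeps changing sign, so $f(t)=0$. Right continuity gives $f=0$, which contradicts \eqref{e:notzero}.
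\end{proof}

\begin{remark}
Proposition~\ref{p:low}(i) also gives $\limsup_{\ep\to0}\|H^\ep\|=\infty$ almost surely. So under Hypothesis~\ref{h:mix}, in any model, $\widehat G^\ep$ has almost surely no quenched limit when $\rho_\ep\to\rho\in(0,\infty]$.
\end{remark}

\subsection{Sharp Thresholds}
Fix $\alpha>0$. A \emph{Pareto mixture} is a model with $\la=1$ and
\[
\bar F_s(r)=(1-w(s))(1+r)^{-\alpha}+w(s)(1+r/2)^{-\alpha},
\]
where $w:[0,1]\to[0,1]$ is continuous. Such a model meets every requirement of \cite[Hypothesis 2.5]{LHTY} except possibly the bound on the $s$-derivative of the density.

\begin{theorem}\label{t:thr}
Assume Hypothesis~\ref{h:mix} and \eqref{e:mono}. Say that the quenched FCLT holds if $G^\ep\Longrightarrow_{\PP_Z}\bar G$ almost surely.
\begin{enumerate}
\item[(i)] In a regular model, the quenched FCLT holds if and only if $\rho_\ep\log\ell(\ep)\to0$. The same is true whenever $\omega(\delta)\lesssim\ell(\delta)^{-\gamma}$ for some $\gamma>\frac12$.
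\item[(ii)] For each $\gamma\in(0,\frac12)$ there is a Pareto mixture in which it holds if and only if $\rho_\ep\ell(\ep)^{1-2\gamma}\to0$. There is also one in which it holds if and only if $\rho_\ep(\log\ell(\ep))^2\to0$.
\item[(iii)] It holds in every model if $\rho_\ep\ell(\ep)$ is bounded. Otherwise it fails in some Pareto mixture.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) and the first half of (iii) follow from Theorem~\ref{t:main} and Lemma~\ref{l:E}. It remains to construct examples.

\emph{Step 1: The construction.}
Let $J_k=2^{2^k}$ for $k\ge1$. The Rudin--Shapiro signs $\epsilon_j=\pm1$ satisfy $|\sum_{j<J}\epsilon_jz^j|\le\sqrt{2J}$ when $|z|=1$ and $J$ is a power of $2$ \cite{Rud}. Put
\[
P_k(x)=J_k^{-1/2}\sum_{j=0}^{J_k-1}\epsilon_j\cos\big(2\pi(J_k+j)x\big).
\]
Then $\|P_k\|\le\sqrt2$, and Bernstein's inequality gives $\|P_k'\|\le CJ_k$. Different $P_k$ have disjoint sets of frequencies.

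Let $\chi:\R\to[0,1]$ be smooth, supported in $[-5,-1]$ and equal to $1$ on $[-4,-2]$. For summable $c_k\ge0$ put
\[
P=\sum_kc_kP_k,\qquad g(s)=s^{-1/2}(\chi P)(\log s),\qquad w(s)=\frac12+\frac{g(s)}{\Delta(1-s)} .
\]
Here $\Delta(r)=(1+r/2)^{-\alpha}-(1+r)^{-\alpha}$, and $w=\frac12$ off the support of $g$. If $\sum c_k$ is small, $w$ defines a Pareto mixture. Let $h_t^\circ$ be the weights of the regular model $w\equiv\frac12$. Then
\begin{equation}\label{e:ex}
h_t=h^\circ_t+(w-\tfrac12)\Delta(t-\cdot)\one_{[0,t]},\qquad h_1=h_1^\circ+g .
\end{equation}
For any $f_1,f_2$ we have $\cN(O(f_1-f_2),4r)\le\cN(O(f_1),r)\,\cN(O(f_2),r)$. With Lemma~\ref{l:E} applied to $h^\circ$, this gives
\begin{equation}\label{e:gE}
\cJ(A_\ep g)\le4\cE(\ep)+C .
\end{equation}

\emph{Step 2: A lower bound for the entropy.}
The unitary map $f\mapsto e^{x/2}f(e^x)$ from $L^2(\R_+)$ to $L^2(\R)$ sends $g$ to $\chi P$. It turns $U_v$ into translation by $v$. Let $\ep\le1/(4J_k)$ and $1/J_k\le v\le\frac12$. Restricting the integral to $x\in[-3,-2]$ and using Parseval's identity, we get
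\[
\|U_vA_\ep g-A_\ep g\|_2^2\ge\frac{c_k^2}{J_k}\sum_{j=J_k}^{2J_k-1}\Big(\frac{\sin\pi j\ep}{\pi j\ep}\Big)^2(1-\cos2\pi jv)\ge\frac{c_k^2}8 .
\]
For the last inequality, the squared factor is at least $\frac14$, and $|\sum_j\cos2\pi jv|\le1/\sin\pi v\le J_k/2$. So the points $U_{i/J_k}A_\ep g$, $0\le i\le J_k/2$, are at mutual distance at least $c_k/\sqrt8$. Hence
\begin{equation}\label{e:cover}
\log\cN(O(A_\ep g),r)\ge\log(J_k/2)\ge c\,2^k\qquad\text{for }0<r\le c_k/6,\quad\ep\le1/(4J_k).
\end{equation}

\emph{Step 3: Proof of (ii).}
Take $c_k=c_02^{-\gamma k}$, with $0<\gamma\le\frac12$ and $c_0$ small. Integrating \eqref{e:cover} over the intervals $(c_{k+1}/6,c_k/6]$ gives
\[
\cJ(A_\ep g)\ge c\sum_{k:\,4J_k\le1/\ep}2^{(1/2-\gamma)k}.
\]
This is of order $\ell(\ep)^{1/2-\gamma}$ if $\gamma<\frac12$, and of order $\log\ell(\ep)$ if $\gamma=\frac12$. By \eqref{e:gE}, $\cE(\ep)$ is at least of that order.

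For the reverse bound let $|x-y|\le\delta$, and split the series for $P$ at $J_k=\delta^{-1/2}$. This gives $|P(x)-P(y)|\lesssim\sqrt\delta+\ell(\delta)^{-\gamma}$, and $w$ has the same modulus of continuity. The other factors in the formula for $h_t$ in \eqref{e:ex} have uniformly bounded variation. So $\omega(\delta)\lesssim\ell(\delta)^{-\gamma}$, and Lemma~\ref{l:E} gives the matching upper bound for $\cE$. Now apply Theorem~\ref{t:main}.

\emph{Step 4: End of the proof of (iii).}
If $\rho_\ep\ell(\ep)$ is unbounded, it tends to infinity by \eqref{e:mono}. Put $\ep_k=1/(4J_k)$ and $z_k=2^k\rho_{\ep_k}$, so that $z_k\to\infty$. Choose an infinite set of indices on which $z_k^{-1/4}$ has a small sum. Let $c_k=z_k^{-1/4}$ on this set, and $c_k=0$ elsewhere. Along this set, \eqref{e:gE} and \eqref{e:cover} give
\[
\rho_{\ep_k}\cR(\ep_k)\ge c\,\rho_{\ep_k}c_k^22^k=c\sqrt{z_k}\longrightarrow\infty .
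\]
So \eqref{e:crit} fails.
\end{proof}

\section{Annealed Analysis}\label{s:a}

An annealed statement involves one value of $\ep$ at a time, and the dilation entropy plays no role.

\begin{theorem}[Annealed FCLT]\label{t:ann}
Assume Hypothesis~\ref{h:clt}. Assume also that Hypothesis~\ref{h:mom} holds or that the model is regular. Then $(X^\ep,H^\ep)\Longrightarrow_\PP(\bar G,H)$, where $\bar G$ and $H$ are independent and have the covariances \eqref{e:cov}. In particular, if $\rho_\ep\to\rho\in[0,\infty]$, then
\[
\widehat G^\ep\Longrightarrow_\PP a\bar G+bH .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Convergence of $H^\ep$.}
In a regular model $H^\ep=\Phi Y^\ep$, and the continuous mapping theorem applies. So assume Hypothesis~\ref{h:mom}, and write $\ep=e^{-v}$.

Since $\xi(U_v\one_{[0,t]})=Y^\ep(t)$, the variable $\xi(U_vf)$ converges in law to $\sigma W(f)$ when $f$ is a step function. The bound $\Ebf|\xi(U_vf)|\le K\|f\|_2$ is uniform in $v$. It extends this convergence to every bounded $f$ supported in $[0,1]$. Taking linear combinations of the $h_t$ and using \eqref{e:HU}, we obtain finite dimensional convergence.

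Put $d(s,t)=|\theta(t)-\theta(s)|^{1/2}$. By \eqref{e:theta}, $(\Ebf|H^\ep(t)-H^\ep(s)|^p)^{1/p}\le Cd(s,t)$, and the paths of $H^\ep$ are $d$-continuous. The packing numbers of $([0,1],d)$ satisfy $D(r)\le Cr^{-2}$ for $r\le1$. The chaining inequality \cite[Theorem 2.2.4]{VW} gives, for all $\delta,\eta\in(0,1)$,
\[
\big(\Ebf\osc_\delta(H^\ep)^p\big)^{1/p}\lesssim\int_0^\eta D(r)^{1/p}\,\dd r+\sqrt\delta\,D(\eta)^{2/p}\lesssim\eta^{1-2/p}+\sqrt\delta\,\eta^{-4/p},
\]
uniformly in $\ep$. Since $p>2$, this proves \eqref{e:tight}.

\emph{Step 2: Joint convergence.}
The right side of \eqref{e:osc} does not depend on $Z$, so $X^\ep$ satisfies \eqref{e:tight} under $\PP$. By Hypothesis~\ref{h:clt}, \eqref{e:weak} holds in probability. Hence the conditional characteristic function \eqref{e:cf} converges in probability, and boundedly, to the corresponding characteristic function of $\bar G$.

Multiply \eqref{e:cf} by $\exp(i\sum_jc_j'H^\ep(t_j))$, which depends only on $Z$, and take expectations. By Step 1 the joint characteristic function converges to the product of those of $\bar G$ and $H$. Both coordinates are asymptotically tight, so the pair converges.
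\end{proof}

\begin{remark}\label{r:corr}
For $\beta>1$, $\widehat G^\ep$ is the process of \cite[Theorem 4.10]{LHTY} up to a factor tending to one. The covariance stated there is $\iint h_s(r_1)h_t(r_2)(r_1\wedge r_2)\,\dd r_1\dd r_2$, and it should be replaced by the one in \eqref{e:cov}. The discrepancy arises in the proof of \cite[Proposition 4.7]{LHTY}, where $\int h_t\,\dd W$ is identified with $\int h_t(s)W(s)\,\dd s$ and the factor $\sigma$ is dropped.

This changes the long time behavior. Suppose that $\la\asymp1$ and $\bar F_s(r)\asymp(1+r)^{-\alpha}$ on the whole half-line. Then for $t\ge2$
\[
\Var H(t)\asymp\int_0^t(1+r)^{-2\alpha}\,\dd r\asymp
\begin{cases}
t^{1-2\alpha},&\alpha<\frac12,\\
\log t,&\alpha=\frac12,\\
1,&\alpha>\frac12 .
\end{cases}
\]
The growth is sublinear for every $\alpha>0$, in place of the superdiffusive rate $t^{3-2\alpha}$ given in \cite{LHTY} for $\alpha<1$. As a check, for $\la=1$ and exponential service of rate $\mu$, \eqref{e:cov} gives $\Var H(t)\to\sigma^2/(2\mu)$. This agrees with \cite[Theorem 2.1]{HvLM}.
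\end{remark}

\section{Summary and Future Work}

Under Hypothesis~\ref{h:mix} and \eqref{e:mono}, the single deterministic condition \eqref{e:crit} decides whether the quenched diffusion approximation around the fluid limit is valid. The threshold for $n_\ep\ep$ lies between $1/\log(1/\ep)$ and $1/\log\log(1/\ep)$. Its position depends on how rough the arrival rate and the service law are as functions of the arrival time. The annealed approximation, and the quenched one around the conditional mean, hold on both sides of the threshold.

We have not treated unbounded $\psi$, or service laws that depend on the environment. We also do not know the exact criterion for rough models when the sub-Gaussian bound in Hypothesis~\ref{h:mix} is weakened to a moment bound.

\appendix

\section{Proof of Proposition~\ref{p:up}: The Upper Bound}\label{a:up}

Let $F$ be a uniformly bounded family of functions with a common bounded support. The map $f\mapsto\xi(f)$ is continuous on $F$ for every path, since $\xi$ is bounded. By Hypothesis~\ref{h:mix}(a), Dudley's inequality in its tail form \cite[Theorem 8.1.6]{Ver} applies. For $x\ge1$, with probability at least $1-4e^{-x^2}$,
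\begin{equation}\label{e:dud}
\sup_{f\in F}|\xi(f)|\le C\Big(\int_0^\infty\sqrt{\log\cN(F,r)}\,\dd r+x\sup_{f\in F}\|f\|_2\Big),
\end{equation}
where $C$ depends only on $K$. For large $m$ put
\[
\delta=e^{-Bm},\qquad f_t=A_\delta h_t,\qquad x=2\sqrt{\log m}.
\]

\emph{Step 1: Replacing $h_t$ by $f_t$.}
Let $\tau=e^{-2m/\kappa}$ and
\[
\tilde\xi_u=\frac1\tau\int_u^{u+\tau}\xi_r\,\dd r,\qquad R_m=\int_0^{e^{m+2}}|\xi_u-\tilde\xi_u|\,\dd u .
\]
By Hypothesis~\ref{h:mix}(b), $\Ebf R_m\le Ke^{2-m}$. So $R_m\to0$ almost surely.

For $v\in[m,m+2]$, replacing $\xi$ by $\tilde\xi$ changes $\xi(U_vh_t)$ by at most $\|\la\|R_m$. The function $\tilde\xi$ is bounded and $C/\tau$-Lipschitz. Therefore
\[
v\longmapsto\tilde\xi(U_vh_t)=e^{v/2}\int_0^1h_t(s)\,\tilde\xi_{e^vs}\,\dd s
\]
is $Ce^{3m/2}/\tau$-Lipschitz on $[m,m+2]$. Since $\delta e^{3m/2}/\tau=e^{-m/2}$, \eqref{e:HU} gives
\begin{equation}\label{e:A1}
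\sup_t\sup_{m\le v\le m+1}|H^{e^{-v}}(t)-\xi(U_vf_t)|\le C(R_m+e^{-m/2}).
\end{equation}

\emph{Step 2: A finite set of times.}
By \eqref{e:theta} there are a set $T_m$ of at most $Cm$ times and a map $t\mapsto t^*\in T_m$ such that $\|h_t-h_{t^*}\|_2\le m^{-1/2}$. For each $t\in T_m$ apply \eqref{e:dud} to $U_mO(f_t)$, which is isometric to $O(f_t)$. Outside an event of probability at most $Cm^{-3}$,
\begin{equation}\label{e:A2}
\max_{t\in T_m}\sup_{m\le v\le m+1}|\xi(U_vf_t)|\le C\big(\cE(\delta)+\sqrt{\log m}\big).
\end{equation}

\emph{Step 3: The remaining times.}
Let $F=\{U_v(f_t-f_{t^*}):m\le v\le m+1,\ t\in[0,1]\}$. Its elements have norm at most $m^{-1/2}$. Let $r\le2m^{-1/2}$. To specify an element within distance $r$, we need $Cr^{-2}$ choices for $h_t$ by \eqref{e:theta}, at most $Cm\le Cr^{-2}$ choices for $t^*$, and $C/(\delta r)$ choices for $v$ by \eqref{e:lip}. So $\cN(F,r)\le C\delta^{-1}r^{-5}$, and the entropy integral of $F$ is at most
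\[
C\int_0^{2/\sqrt m}\sqrt{m+\log(1/r)}\,\dd r\le C .
\]
By \eqref{e:dud}, $\sup_{f\in F}|\xi(f)|\le C$ outside an event of probability at most $4m^{-4}$.

Combine this with \eqref{e:A1} and \eqref{e:A2}, and apply the Borel--Cantelli lemma. Since $\cR(\delta)=\log(Bm)+\cE(\delta)^2$, the proposition follows. \qed

\section{Proof of Proposition~\ref{p:low}: The Lower Bound}\label{a:low}

We use three classical facts, in which $c$ is an absolute constant.
\begin{enumerate}
\item[(G1)] (Fernique; \cite[Theorem 13.3]{LT}.) Let $\zeta$ be a continuous centered stationary Gaussian process on $\R$. Then $\E\sup_{[0,1]}|\zeta|\ge c\int_0^\infty\sqrt{\log N(r)}\,\dd r$, where $N(r)$ is the covering number of $[0,1]$ for the $L^2$ distance of $\zeta$.
\item[(G2)] (Sudakov; \cite[Theorem 3.18]{LT}.) If $k$ centered jointly Gaussian variables are at mutual $L^2$ distance at least $r$, their maximum has mean at least $cr\sqrt{\log k}$.
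\item[(G3)] (Gaussian Poincar\'e inequality.) A continuous centered Gaussian process $\zeta$ on a compact interval satisfies $\Var(\sup|\zeta|)\le\sup_v\Var\zeta(v)$.
\end{enumerate}

\emph{Step 1: Comparison with white noise.}
By Hypothesis~\ref{h:mix}(c), the boundedness of $\xi$, and the H\"older continuity of $W$ at $0$, there is a finite random variable $R$ such that
\[
|S(u)-\sigma W(u)|\le Ru^{1/2-\kappa}\qquad\text{for all }u>0 .
\]
Fix $t$ and $\delta\le1$. We have
\[
A_\delta h_t(s)=\frac1{\delta\sqrt s}\int_{se^{-\delta}}^s\frac{h_t(r)}{\sqrt r}\,\dd r .
\]
Hence $g=U_vA_\delta h_t$ is bounded, vanishes beyond $e^{v+1}$, and is locally Lipschitz on $(0,\infty)$ with $|g'(u)|\le Ce^{-v/2}/(\delta u)$. Integration by parts gives
\[
|\xi(g)-\sigma W(g)|=\Big|\int_0^\infty g'(u)\big(S(u)-\sigma W(u)\big)\,\dd u\Big|\le CR\,\delta^{-1}e^{-\kappa v}.
\]

The process $\zeta_{t,\delta}(v)=W(U_vA_\delta h_t)$ is centered, Gaussian and stationary, with variance at most $\|\la\|^2$. By \eqref{e:lip} it has a continuous version. By \eqref{e:HU}, almost surely, for all $v\ge0$,
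\begin{equation}\label{e:B1}
\Big|\frac1\delta\int_v^{v+\delta}H^{e^{-x}}(t)\,\dd x-\sigma\zeta_{t,\delta}(v)\Big|\le CR\,\delta^{-1}e^{-\kappa v}.
\end{equation}
The constant $C$ does not depend on $t$ or $\delta$.

\emph{Step 2: The entropy term.}
Let $\delta$ be small, and put $\ell=\ell(\delta)\ge1$ and $v_0=\ell/\kappa$. Let $\Sigma_\delta=\sup_{\delta^B\le\ep\le\delta}\|H^\ep\|$. We have $[v_0,v_0+\ell+1]\subset[\ell,B\ell]$ and $e^{-\kappa v_0}=\delta$.

Choose $t$ with $\cJ(A_\delta h_t)\ge\cE(\delta)/2$. An average does not exceed a supremum, so \eqref{e:B1} gives
\[
\Sigma_\delta\ge\sigma\sup_{v_0\le v\le v_0+1}|\zeta_{t,\delta}(v)|-CR .
\]
By (G1) this supremum has mean at least $c\,\cE(\delta)$, and by (G3) its variance is at most $\|\la\|^2$. Hence
\begin{equation}\label{e:B2}
\Sigma_\delta\ge c\,\cE(\delta)-O_\Pbf(1),
\end{equation}
where $O_\Pbf(1)$ denotes a family that is bounded in probability as $\delta\to0$.

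\emph{Step 3: The iterated logarithm term.}
Now fix $t$ with $h_t\ne0$, and let $f=A_1h_t$. Since $h_t\ge0$, we have $f\ne0$. The covariance of $\zeta_{t,1}$ at lag $v\ge0$ is
\begin{equation}\label{e:B3}
0\le\langle U_vf,f\rangle\le e^{-v/2}\|f\|\int f .
\end{equation}
So there is a fixed integer $k$ such that the variables $\zeta_{t,1}(v_0+jk)$, $j\ge0$, are at mutual distance at least $\|f\|_2$. By (G2), the supremum of $|\zeta_{t,1}|$ over $[v_0,v_0+\ell]$ has mean at least $c\sqrt{\log\ell}$ for large $\ell$. Using (G3), and \eqref{e:B1} with averaging length $1$, we get
\begin{equation}\label{e:B4}
\Sigma_\delta\ge c\sqrt{\log\ell}-O_\Pbf(1).
\end{equation}
Together, \eqref{e:B2} and \eqref{e:B4} give $\Sigma_\delta\ge c\sqrt{\cR(\delta)}-O_\Pbf(1)$. Since $\cR(\delta)\to\infty$, this proves (i).

\emph{Step 4: Changes of sign.}
By \eqref{e:B3}, the nondegenerate stationary Gaussian sequence $\zeta_{t,1}(j)$, $j\ge1$, has covariances tending to zero. It is therefore ergodic. Almost surely it is infinitely often above $1$ and infinitely often below $-1$. By \eqref{e:B1} with $\delta=1$, the integrals $\int_j^{j+1}H^{e^{-x}}(t)\,\dd x$ take both signs infinitely often. This proves (ii). \qed

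\end{document}
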